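# THE DEPTH COST OF HAMMING WEIGHT PRESERVING CIRCUITS: A THRESHOLD AT THREE DIMENSIONS FOR EXACT STATE PREPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hamming Weight (HW) preserving ansatz enforces a hard constraint at every gate, although a variational algorithm needs it only at the output. We determine when this costs depth, for nearest-neighbor circuits on the periodic lattice $\mathbb Z_L^d$. Suppose that an unconstrained constant-depth circuit outputs a state of exactly fixed weight. We ask a HW preserving circuit to prepare the same state exactly, with its ancillas ending in a basis state. For $d\le2$, and unconstrained gates from any fixed finite set, constant depth always suffices. For $d=3$ we give a state that requires depth $\Theta(L)$, and the lower bound allows any number of ancillas. With boundedly many ancillas per site, constant depth reaches only exponentially small fidelity in this task. The obstruction is algebraic, and it appears in a dimension where the standard classification lists no phase protected by particle number alone. If ancillas may instead be discarded, the depth overhead is a constant factor in every fixed dimension.

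## 1 INTRODUCTION

Many Variational Quantum Algorithms (VQAs) search among states of fixed Hamming weight, such as states with a given number of electrons. One can train a Hardware Efficient Ansatz (HEA) (Kandala et al., 2017) until its output meets the constraint, or one can use only gates that conserve the weight. Yan et al. (2024a) proposed the HW preserving ansatz as a replacement for HEA on such problems. They supported the proposal with universality on the weight-$k$ subspace, studied further by Yan et al. (2024b).

Universality, however, concerns circuits with at least about $\binom nk$ gates. It does not settle the comparison at the depths that hardware can run. *If a shallow HEA reaches a state that meets the constraint, does a shallow HW preserving ansatz reach it too?*

The theory of symmetry-protected phases suggests an answer. For particle number alone, it lists nontrivial bosonic phases in two dimensions and none in three (Chen et al., 2013). That theory allows evolutions with decaying tails. We show that for exact circuits on qubits the pattern is reversed. **The contributions are:**

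1) We give a fixed-weight state on $\mathbb Z_L^3$ with constant unconstrained depth, whose exact HW preserving preparation with clean ancillas takes depth $\Theta(L)$. It is the ground state of a gapped local Hamiltonian on which every constant-depth, ancilla-free, nearest-neighbor HW preserving ansatz has extensive energy error.

2) We prove that no such example exists in one or two dimensions, for any fixed finite gate set. Three dimensions is therefore the exact threshold.

3) We show that discarding $O(1)$ ancillas per site removes the obstruction. In every fixed dimension, a depth-$D$ circuit with fixed-weight output has an exact HW preserving replacement of depth $O(D)$.

## 2 PRELIMINARIES

### 2.1 HW PRESERVING CIRCUITS ON A LATTICE

Each site of $\mathbb Z_L^d$ holds a fixed number of data qubits, and possibly finitely many ancillas. A gate acts on at most two qubits, in the same site or in nearest-neighbor sites. A layer consists of gates on disjoint qubits.

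Distances are in the $\ell_\infty$ metric, and $A^{+r}$ is the $r$-neighborhood of $A$. A depth-$D$ circuit spreads the support of an operator by at most $D$. On a product input, regions at distance greater than $2D$ are therefore *uncorrelated*: their joint marginal is a product.

Let $Q_v$ count the ones at site $v$, ancillas included, and let $Q=\sum_vQ_v$. A gate is HW preserving if it commutes with $Q$. This covers the SWAP, RZZ, XY, RBS and BS gates in Yan et al. (2024a). A HW preserving circuit consists of such gates and starts from a computational basis state.

**Lemma 2.1** *(Bai & Marvian, 2023, Theorem 1) Every $r$-qubit unitary commuting with $Q$ can be implemented exactly, up to a phase, by $O(4^rr^{3/2})$ gates $\sqrt{\mathrm{iSWAP}}$ and $e^{i\phi Z}$, using one ancilla that returns to $|0\rangle$.*

SWAP is HW preserving. So any unitary commuting with $Q$ on $O(1)$ nearby qubits has a HW preserving circuit of depth $O(1)$.

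### 2.2 FEASIBLE CIRCUITS AND CLEAN PREPARATION

**Definition 2.2** *Feasible circuit: A circuit $U$ of arbitrary gates on the data qubits is feasible if $\psi=U|0\rangle$ is an eigenvector of $Q$.*

**Definition 2.3** *Clean preparation: A HW preserving circuit $V$ prepares $\psi$ cleanly if $V|x\rangle=\psi\otimes|y\rangle$ up to a phase, for some basis states $x$ of all qubits and $y$ of the ancillas.*

Preparation without ancillas is a special case of clean preparation.

## 3 DEPTH OF THE HW PRESERVING ANSATZ

In this section we construct the three-dimensional state and state the lower bound. We then give the upper bounds that complement it.

### 3.1 A FEASIBLE STATE IN THREE DIMENSIONS

We take a qutrit version of the cluster state of Raussendorf et al. (2005) and attach charges as in Wang & Cheng (2021). Each $v\in\mathbb Z_L^3$ has six qutrits, with values $a_i(v),b_i(v)\in\mathbb F_3$ for $i=1,2,3$. Let $\omega=e^{2\pi i/3}$, and let

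$$\nabla_if(v)=f(v+e_i)-f(v),\qquad \bar\nabla_if(v)=f(v)-f(v-e_i).$$

Define the diagonal unitary $W=\omega^{\Theta}$, where

$$\Theta(a,b)=\sum_v b\cdot(\nabla\times a)=\sum_v a\cdot(\bar\nabla\times b).$$

It is a product of commuting nearest-neighbor gates. Let $X(\alpha,\beta)$ shift $(a,b)$ by $(\alpha,\beta)$, and let $Z(f,g)=\omega^{\sum_v(f\cdot a+g\cdot b)}$. Expanding $\Theta$ gives

$$W^\dagger X(\alpha,\beta)W=\omega^{-\Theta(\alpha,\beta)}\,X(\alpha,\beta)\,Z(-\bar\nabla\times\beta,\,-\nabla\times\alpha).\tag{1}$$

Write the unit shifts of $a_i(v)$ and $b_i(v)$ as $\omega^{E_i(v)}$ and $\omega^{F_i(v)}$, where $E_i(v)$ and $F_i(v)$ have spectrum $\{0,1,2\}$. Put

$$J_i(v)=E_i(v)+F_i(v+e_i),\qquad q(v)=\big\lfloor \bar\nabla\cdot J(v)/3\big\rfloor\in\{-4,\dots,4\}.$$

Let $|+\rangle$ be the uniform superposition. By Eq. 1, the state $W|+\rangle$ is fixed by all $X(\nabla f,0)$ and $X(0,\bar\nabla f)$. On this state $\bar\nabla\cdot E$ and $\nabla\cdot F$ are therefore multiples of three, so $3q=\bar\nabla\cdot J$.

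Let $R$ XOR the string $1^{4+q(v)}0^{4-q(v)}$ into an eight-qubit register at each site. Encode each qutrit in a triple of qubits as $100$, $010$ or $001$, and define

$$\psi_L=RW|+\rangle|0\rangle .$$

There are 26 qubits per site. Both $R$ and $W$ are products of commuting translates of fixed local unitaries. Hence $\psi_L=U_L|0\rangle$ for circuits $U_L$ of constant depth $D_0$ over a fixed finite gate set.

For an integer function $h$ on sites and an integer field $\gamma$ on edges, write $Q[h]=\sum_vh(v)Q_v$ and $J[\gamma]=\sum_{v,i}\gamma_i(v)J_i(v)$. On $\psi_L$ we have $Q_v=10+q(v)$, so summation by parts gives

$$\big(3Q[h]+J[\nabla h]\big)\psi_L=30\Big(\sum_vh(v)\Big)\psi_L.\tag{2}$$

Taking $h=1$ shows that $U_L$ is feasible, with weight $10L^3$.

### 3.2 THE LOWER BOUND

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $V$ be a HW preserving circuit on $\mathbb Z_L^3$ of depth $1\le T\le L/C$, with at most $m$ qubits per site including ancillas. For all basis states $x,y$,*

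$$|\langle\psi_L,y|V|x\rangle|^2\le\exp\!\big(-L^3e^{-Cm^2T^6}\big).$$

The right side is less than one for every finite $m$. Clean preparation thus needs depth $\Omega(L)$ with any number of ancillas. For bounded $m$, even fidelity $1/2$ needs depth $\Omega((\log L)^{1/6})$.

The proof is in Apx. B. A circuit that conserves weight at every gate can be twisted by two linked loops of flux. Its output is a Laurent polynomial in the two fluxes. Locality forces a dominant coefficient of this polynomial to be nearly unentangled between the loops. Their linking forces every nonzero coefficient to be entangled.

### 3.3 ONE AND TWO DIMENSIONS

**Theorem 3.2** *Let $d\in\{1,2\}$. Fix a finite gate set $\mathcal G$, a depth $D$, and the number of data qubits per site. There is a constant $c$, independent of $L$, such that the output of every feasible depth-$D$ circuit over $\mathcal G$ on $\mathbb Z_L^d$ is prepared cleanly by a HW preserving circuit of depth at most $c$, with at most $c$ ancillas per site.*

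No translation invariance is assumed, and the new gates need not lie in $\mathcal G$. The proof is in Apx. C. It undoes the circuit inside large rectangles and then cuts the walls between them. Each wall depends on a single relative phase, and Tsen's theorem on function fields in one variable supplies the cut.

### 3.4 GENERAL DIMENSION AND DISCARDED ANCILLAS

**Theorem 3.3** *Fix $d$ and the number of data qubits per site. Let $U$ have depth $D\ge1$ on $\mathbb Z_L^d$, with arbitrary gates, and let $\psi=U|0\rangle$. With $O(1)$ ancillas per site, HW preserving circuits achieve the following.*

*(a) If $U$ is feasible, $\psi$ is prepared cleanly in depth $O(D+L)$.*

*(b) If $U$ is feasible, $\psi\otimes\chi$ is prepared exactly in depth $O(D)$, for some ancilla state $\chi$.*

*(c) If $\psi$ has weight $k$ with probability $1-\eta$, a circuit of depth $O(D)$ reproduces its marginal on the data qubits of every ball of radius $D$, to trace distance $O(\sqrt\eta)$.*

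The proof is in Apx. D. Part (a) shows that the clean depth of $\psi_L$ is $\Theta(L)$.

**Corollary 3.4** *Every family of feasible constant-depth circuits on $\mathbb Z_L^d$ over a finite gate set has clean constant-depth HW preserving replacements if and only if $d\le2$.*

*Proof.* Only $d>3$ remains. Put $\psi_L$ on a three-dimensional slice and $|0\rangle$ elsewhere. Forgetting the extra coordinates turns a clean preparation of this state into one of $\psi_L$ on $\mathbb Z_L^3$, with the same depth and more ancillas. Theorem 3.1 applies. ∎

## 4 APPLICATION TO GROUND STATE ENERGY ESTIMATION

Consider

$$H_L=\sum_v\int_0^{2\pi}\frac{d\theta}{2\pi}\;e^{i\theta Q}\,U_L\big(1-|0\rangle\langle0|_v\big)U_L^\dagger\,e^{-i\theta Q}.$$

Each term has bounded range, has norm at most one, and commutes with $Q$. For each $\theta$, the sum over $v$ annihilates $\psi_L$ and is at least $1-|\psi_L\rangle\langle\psi_L|$. So $\psi_L$ is the unique ground state, with energy zero and gap at least one.

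**Corollary 4.1** *For an absolute constant $C$, every ancilla-free HW preserving circuit on $\mathbb Z_L^3$ of depth $1\le T\le L/C$ has energy at least $L^3e^{-CT^6}$ for $H_L$.*

The proof ends Apx. B. The bound holds for all gates, parameters and initial basis states, so better training cannot remove it. An unconstrained circuit reaches energy zero at constant depth while meeting the constraint exactly. By Theorem 3.3(b), so does a HW preserving circuit that discards ancillas.

## 5 CONCLUSION AND LIMITATION

For exact and clean preparation on periodic lattices, enforcing the weight at every gate keeps the depth constant in one and two dimensions, for a fixed finite gate set. In three dimensions it can raise the depth to the diameter. Discarded ancillas reduce the cost to a constant factor in every fixed dimension.

The constant in Theorem 3.2 is not explicit, and we have not shown it to be uniform over gate sets. All our upper bounds use ancillas. The linear lower bound concerns exact preparation; at constant error we prove only a power of $\log L$. The hard state is engineered, and we prove no lower bound for full connectivity.

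# A RELATED WORKS

**HW preserving circuits.** Marvian (2022), Bai & Marvian (2023) and Yan et al. (2024a;b) study which unitaries local HW preserving gates generate. Their general results do not bound the depth in terms of the unconstrained depth of the target.

**Depth bounds from symmetry.** Huang & Chen (2015) prove linear bounds for one-dimensional symmetry-protected phases. Bravyi et al. (2020) show that a $\mathbb Z_2$ symmetry obstructs variational optimization. Roberts et al. (2017) show that the three-dimensional cluster state is nontrivial when gates respect a 1-form symmetry, which imposes a conservation law on every closed surface. Our gates need to respect only the total weight.

**Strict locality and Hall conductance.** Kapustin & Fidkowski (2020) prove that finite-dimensional commuting projector models have zero Hall conductance. We take from them the idea of exploiting polynomial dependence on fluxes. Wang & Cheng (2021) build three-dimensional commuting models whose surfaces may carry Hall conductance, and $\psi_L$ is a model of that kind. These are the closest precedents for Theorem 3.1, where our contribution is the depth and fidelity bound. Haah et al. (2023) use a related boundary obstruction for quantum cellular automata.

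**Compilation.** Rotor ancillas serve as local phase references in Thorngren et al. (2026). In Apx. C the references must be finite-dimensional, which is why all gates have to be polynomial. The covering by local resets in Apx. D is due to Landau & Liu (2024). We combine it with the standard $U(1)$ twirl and a HW preserving implementation of constant overhead.

# B DETAILED PROOF FOR THE LOWER BOUND

Put $r=30T$ and $\Omega=[-3r,3r]^3$. The constant $C$ is large enough that nothing below wraps around the torus.

**Lemma B.1** *The trace distance $\delta$ between the marginals of $V|x\rangle$ and $\psi_L\otimes|y\rangle$ on $\Omega$ satisfies $\delta\ge\exp(-O(m^2T^6))$.*

*Proof.* **Step 1: two linked flux loops.** Define edge fields whose only nonzero components are

$$\gamma_1(v)=\mathbf 1[v_1=0,\ |v_2|\le r,\ -2r\le v_3\le0],\qquad \gamma'_2(v)=\mathbf 1[v_2=0,\ |v_1|\le r,\ |v_3|\le r].$$

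Let $\Gamma$ and $\Gamma'$ be the boundaries of these two squares of sites. They are linked loops at distance $r$. On the edges inside any cube that misses both loops, $\gamma=\nabla h$ and $\gamma'=\nabla h'$, where each of $h,h'$ is zero or a step function.

For unit complex numbers $z,w$, form $V(z,w)$ by conjugating each gate across an edge $(v,v+e_i)$ by $\big(z^{\gamma_i(v)}w^{\gamma'_i(v)}\big)^{Q_{v+e_i}}$. Gates within a site are unchanged. Each gate conserves the weight, so inside a cube as above this is the same as conjugation by $z^{Q[h]}w^{Q[h']}$.

The twisted output may leave the qutrit code spaces. For the analysis, adjoin one dimension to each triple of qubits and identify the result with $\mathbb C^3\otimes\mathbb C^3$, the code space being $\mathbb C^3\otimes|0\rangle$. All qutrit operators act on the first factor. For $|s|=|t|=1$, define the unit vector

$$\xi(s,t)=W^\dagger R^\dagger\,s^{J[\gamma]}\,t^{J[\gamma']}\,V(s^3,t^3)|x\rangle=\sum_{\mu\in\mathbb Z^2}\xi_\mu\,s^{\mu_1}t^{\mu_2}.$$

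At most $mT(2r+1)^2$ gates are twisted by $z$, and each has entries of degree $-1$, $0$ or $1$ in $z$. The same holds for $w$. Hence $\xi_\mu=0$ unless

$$|\mu_1|,|\mu_2|\le N:=(3mT+4)(2r+1)^2=O(mT^3).$$

**Step 2: a tube around $\Gamma$ is nearly pure.** Split the lattice into the tube $I=\Gamma^{+(T+3)}$, the shell $S=\Gamma^{+15T}\setminus I$, and the exterior $O$.

For $u\in S$, the cube $\{u\}^{+(T+3)}$ misses both loops. Choose $h,h'$ on this cube and extend them by zero. By the light cone, the marginal of $s^{J[\gamma]}t^{J[\gamma']}V(s^3,t^3)|x\rangle$ on $\{u\}^{+3}$ equals that of

$$s^{J[\nabla h]}\,t^{J[\nabla h']}\,s^{3Q[h]}\,t^{3Q[h']}\;V|x\rangle .$$

The prefactor is a product of single-site unitaries. By Eq. 2 it fixes $\psi_L\otimes|y\rangle$ up to a phase. This marginal is therefore within $\delta$ of the marginal of $\psi_L\otimes|y\rangle$.

The unitary $RW$ spreads supports by at most three. So the marginal of $\xi(s,t)$ at $u$ is within $\delta$ of a fixed pure state. By a union bound, the shell has fidelity at least $1-\epsilon$ with a pure state, where $\epsilon=|\Omega|\delta$.

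The regions $I$ and $O$ are more than $2(T+3)$ apart, so they are uncorrelated in $\xi$. As $\xi$ is pure,

$$\operatorname{Tr}\rho_I^2\ \ge\ \operatorname{Tr}\rho_I^2\,\operatorname{Tr}\rho_O^2=\operatorname{Tr}\rho_S^2\ \ge\ 1-2\epsilon .$$

Let $\Sigma$ swap two copies of $I$. For all $|s|=|t|=1$ we obtain

$$\|(1-\Sigma)\,\xi\otimes\xi\|^2=2-2\operatorname{Tr}\rho_I^2\le4\epsilon.\tag{3}$$

**Step 3: every nonzero coefficient is entangled.** Since $R$ commutes with $J$, we have $\xi(\omega s,t)=g\,\xi(s,t)$ and $\xi(s,\omega t)=g'\xi(s,t)$, where

$$g=W^\dagger\omega^{J[\gamma]}W,\qquad g'=W^\dagger\omega^{J[\gamma']}W .$$

Each nonzero $\xi_\mu$ is thus an eigenvector of both $g$ and $g'$.

Now $\omega^{J[\gamma]}=X(\gamma,\beta)$ with $\beta_i(v)=\gamma_i(v-e_i)$, and likewise $\omega^{J[\gamma']}=X(\gamma',\beta')$. By Eq. 1, $g$ and $g'$ are tensor products of single-qutrit operators, up to phases. Let $g_I$ and $g_I'$ be their factors on $I$.

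The $Z$ factors of $g'$ lie within distance one of $\Gamma'$, so $g'_I$ consists of shifts only. These meet the $Z$ factors of $g$ at exactly two qutrits:

- At $b_2(0,1,0)$ we have $\beta_2'=1$ and $-(\nabla\times\gamma)_2=-\nabla_3\gamma_1=1$.
- At $a_2(1,0,1)$ we have $\gamma_2'=1$ and $-(\bar\nabla\times\beta)_2=-\bar\nabla_3\beta_1=1$.

Both lie in $I$. From $ZX=\omega XZ$ we get

$$g_I\,g_I'=\omega^2\,g_I'\,g_I .$$

The marginal of $\xi_\mu/\|\xi_\mu\|$ on $I$ commutes with $g_I$ and $g_I'$. Taking determinants on each of its eigenspaces shows that every multiplicity is divisible by three. Its purity is at most $1/3$, so

$$\|(1-\Sigma)\,\xi_\mu\otimes\xi_\mu\|\ge\tfrac2{\sqrt3}\|\xi_\mu\|^2.\tag{4}$$

**Step 4: a dominant coefficient.** Choose $\mu$ to maximize $\|\xi_\mu\|e^{3|\mu|^2}$, where $|\mu|$ is the Euclidean norm. By Parseval's identity some coefficient has norm at least $(2N+1)^{-1}$. Maximality gives, for every $\nu\in\mathbb Z^2$,

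$$\|\xi_\mu\|\ge\frac{e^{-6N^2}}{2N+1},\qquad \|\xi_{\mu+\nu}\|\,\|\xi_{\mu-\nu}\|\le e^{-6|\nu|^2}\|\xi_\mu\|^2 .$$

The coefficient of index $2\mu$ in $(1-\Sigma)\,\xi\otimes\xi$ is $\sum_\nu(1-\Sigma)\,\xi_{\mu+\nu}\otimes\xi_{\mu-\nu}$. Since $\sum_{\nu\ne0}e^{-6|\nu|^2}<0.02$, Eq. 4 bounds its norm below by $(2/\sqrt3-0.04)\|\xi_\mu\|^2\ge\|\xi_\mu\|^2$. A Fourier coefficient is bounded by the supremum norm, so Eq. 3 yields

$$2\sqrt{|\Omega|\delta}\ \ge\ e^{-12N^2}(2N+1)^{-2}.\qquad∎$$

*Proof of Theorem 3.1.* Let $\Pi_\Omega$ be the product of the commuting projectors $U_L|0\rangle\langle0|_vU_L^\dagger\otimes|y\rangle\langle y|_v$ over $v\in\Omega^{+D_0}$. It is supported on $\Omega^{+2D_0}$. Every state in its range agrees with $\psi_L\otimes|y\rangle$ on $\Omega$.

If $V|x\rangle$ fails this test with probability $p$, it is within trace distance $\sqrt p$ of such a state. Lemma B.1 then gives $p\ge\exp(-O(m^2T^6))$.

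The same holds for each translate of $\Omega$. Choose $\Theta((L/T)^3)$ translates whose tests are more than $2T$ apart. Their outcomes on $V|x\rangle$ are independent, and $\psi_L\otimes|y\rangle$ passes all of them. The fidelity is at most the product of the passing probabilities. Absorbing the factor $T^{-3}$ into the exponential proves the theorem. ∎

*Proof of Corollary 4.1.* Here $m=26$. The state $V|x\rangle$ has fixed weight, so the average over $\theta$ does not affect its energy. By a union bound, the terms with $v\in\Omega^{+D_0}$ contribute at least $p$. Sum over the translates. ∎

# C DETAILED PROOF FOR ONE AND TWO DIMENSIONS

Here *polynomial* means Laurent polynomial in variables $z$ of modulus one. Adjoints conjugate the coefficients and invert the variables. The polynomials form a unique factorization domain, and in one variable a principal ideal domain. The units are the nonzero multiples of monomials. In particular, a polynomial of modulus one is a monomial times a phase.

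We use three known results.

- **Markov states** (Hayden et al., 2004). If $I(A:C|B)=0$, then $\operatorname{supp}\rho_B=\bigoplus_j\mathcal L_j\otimes\mathcal R_j$, with $\rho_{ABC}=\bigoplus_jp_j\,\rho_{A\mathcal L_j}\otimes\rho_{\mathcal R_jC}$.
- **Tsen's theorem** (Gille & Szamuely, 2006, §6.2). Every finite-dimensional central simple algebra over $\mathbb C(z)$ is a matrix algebra over $\mathbb C(z)$.
- **Matrix Fejér–Riesz theorem** (Rosenblum, 1968). A one-variable polynomial matrix that is positive definite on the circle equals $X^\dagger X$ for a square polynomial matrix $X$.

Call a polynomial unitary $G$ *covariant* if $G(\lambda z)=\lambda^QG(z)\lambda^{-Q}$, where $\lambda$ multiplies all variables. Until Step 4, $Q$ counts only data qubits.

**Lemma C.1** *For each polynomial unit vector $\phi$, there is a polynomial unitary $G_\phi$, using one flag qubit, with $G_\phi|0\rangle|0\rangle=\phi\otimes|0\rangle$. It is covariant if $\phi(\lambda z)=\lambda^Q\phi(z)$.*

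*Proof.* Put $u=|0\rangle|0\rangle-\phi\otimes|1\rangle$, so that $u^\dagger u=2$. Apply the reflection $1-uu^\dagger$, then flip the flag. ∎

*Proof of Theorem 3.2.* Let $\psi=U|0\rangle$ have weight $k$. We may assume $D\ge1$, and we put $\ell=1000D$. If $L<3\ell$, Lemma 2.1 suffices. Otherwise, partition each axis into at least three intervals with lengths in $[\ell,2\ell]$. This divides the lattice into rectangles, and we give each rectangle $F$ a variable $z_F$.

**Step 1: clear the rectangles.** Let $F^\circ=\{v:\{v\}^{+D}\subseteq F\}$. Let $U_F$ consist of the gates of $U$ in the forward light cone of $F^\circ$. It is supported in $F$, and $U_F^\dagger\psi$ is $|0\rangle$ on $F^\circ$. Define

$$\mathcal W(z)=\Big(\prod_Fz_F^{\,Q}\,U_F^\dagger\, z_F^{-Q}\Big)U,\qquad\Phi(z)=\mathcal W(z)|0\rangle .$$

Because $\psi$ has fixed weight, $\Phi$ is $|0\rangle$ on every $F^\circ$, and $\Phi(\lambda z)=\lambda^{Q-k}\Phi(z)$. Call the remaining sites *walls*. The circuit $\mathcal W$ has depth at most $2D$, so regions more than $4D$ apart are uncorrelated.

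For $d=1$, each wall therefore has a pure marginal, and we go directly to the erasure in Step 3. Assume now that $d=2$.

**Step 2: cut a wall.** Consider the wall between adjacent rectangles $F$ and $F'$. Divide its middle into cells of length $10D$, numbered $-10,\dots,10$. Let $A$ be the negative cells, $B$ cell zero, and $C$ the positive cells. Let $Z$ be the rest of the lattice. Marginals near $ABC$ depend only on $z_F$ and $z_{F'}$. For now, set $z_F=z$ and all other variables to one.

We say that a vector is *cut* if it is $|0\rangle$ on $B$ and off the walls, and its marginal on $AC$ is a product. We seek a local polynomial unitary that makes $\Phi$ cut.

*(i) Structure at each $z$.* Write $C=C_1C_2$, where $C_1$ is cell 1, and take $Y\in\{B,AB\}$. Then $C_1$ is uncorrelated with the complement of $YC$, and $Y$ is uncorrelated with $C_2$. Purity gives

$$S(C_1)+S(YC)=S(Y)+S(C_2).$$

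Subtracting the two cases yields $I(A:C|B)=0$.

In the Markov decomposition, different blocks have orthogonal supports on the purifying system $Z$. Since $B$ and $Z$ are uncorrelated, there is only one block. Thus $\operatorname{supp}\rho_B=\mathcal L\otimes\mathcal R$ and $\rho_{ABC}=\rho_{A\mathcal L}\otimes\rho_{\mathcal RC}$.

Let $\rho_B^+$ be the pseudoinverse, and set

$$\mathcal E_A=\operatorname{span}\{\operatorname{Tr}_A(a\rho_{AB})\,\rho_B^+:\ a\text{ an operator on }A\}\subseteq\operatorname{End}(\mathcal L)\otimes1 .$$

Define $\mathcal E_C\subseteq1\otimes\operatorname{End}(\mathcal R)$ in the same way. Products of their generators are the operators $\operatorname{Tr}_{AC}((a\otimes a')\rho_{ABC})\rho_B^+$. Since $\rho_{BZ}=\rho_B\otimes\rho_Z$, uniqueness of purifications places a purification of $B$ inside $AC$. These products therefore span $\operatorname{End}(\mathcal L\otimes\mathcal R)$. Both inclusions are consequently equalities.

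*(ii) A polynomial cut.* Apart from finitely many $z$, the generators of $\mathcal E_A$ with constant $a$ are rational in $z$. Take their span over $\mathbb C(z)$. At all but finitely many points of the circle, a basis of this span specializes to a basis of the matrix algebra in (i).

Closure under products, containing the identity of $\mathcal L\otimes\mathcal R$, and bijectivity of $\mathcal E_A\otimes\mathcal E_A^{\rm op}\to\operatorname{End}(\mathcal E_A)$ are conditions on ranks. They hold at almost every point, so they hold over $\mathbb C(z)$. The span is thus central simple.

By Tsen's theorem it has a full system of matrix units. Let $e_A$ be a diagonal one, and choose $e_C$ likewise. At almost every $z$, the product $e_Ae_C$ is a tensor product of rank-one operators on $\mathcal L$ and $\mathcal R$. Take a nonzero row of it and clear denominators. This gives a polynomial bra $\langle\sigma|$, where $\sigma$ is generically a nonzero product vector in $\mathcal L\otimes\mathcal R$.

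Hence $|0\rangle\langle\sigma|_B\,\Phi$ is generically nonzero and cut. By the light cone it equals $\mathcal W(\phi\otimes|0\rangle)$, for a polynomial vector $\phi$ on $B^{+2D}$. Divide $\phi$ by the greatest common divisor of its entries, and put $\Psi=\mathcal W(\phi\otimes|0\rangle)$. By continuity, $\Psi$ is cut for every $z$.

*(iii) Normalization without division.* Let $A_1$ be cell $-1$, and let $\tau$ be the unnormalized marginal of $\Psi$ on $A_1C_1$. For basis states $i,j$ of $B^{+2D}$, the operator $\mathcal W|i\rangle\langle j|\mathcal W^\dagger$ is supported in $B^{+4D}$. Its expectation in $\Psi$ is $\bar\phi_i\phi_j$.

The vector $\Psi$ is $|0\rangle$ on $B^{+4D}\setminus A_1C_1$. So each $\bar\phi_i\phi_j$ lies in the ideal generated by the entries of $\tau$. These products generate the unit ideal, and hence so do the entries of $\tau$.

A rank-one matrix over a principal ideal domain is a column times a row. Thus $\tau=\tau_A\otimes\tau_C$ with polynomial factors, and the entries of each factor generate the unit ideal.

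We may take both factors positive semidefinite. Indeed, at each $z$ the matrix $\tau_A$ is a nonzero multiple of a density matrix, so $f=\operatorname{Tr}\tau_A$ never vanishes on the circle. Move a monomial between the factors so that $f$ has winding number zero. From $\tau_A^\dagger=(\bar f/f)\tau_A$ and coprimality of the entries, $\bar f/f$ is a unit. It has winding number zero, so it is constant. Moving a constant phase now makes $f>0$.

Choose a polynomial matrix $M$ with $\operatorname{Tr}(M\tau_A)=1$, and replace it by its Hermitian part. For a real trigonometric polynomial $p$, put

$$M'=p\cdot1+(1-pf)M .$$

Then $\operatorname{Tr}(M'\tau_A)=1$ exactly. If $p$ is uniformly close enough to $1/f$, then $M'$ is positive definite. By Fejér–Riesz, $M'=X_A^\dagger X_A$ with $X_A$ polynomial on $A_1$.

Construct $X_C$ in the same way. Then $X_AX_C\Psi$ is a cut polynomial vector of norm exactly one. It equals $\mathcal W(\phi'\otimes|0\rangle)$ for a polynomial unit vector $\phi'$ on $(A_1BC_1)^{+2D}$. The polynomial unitary

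$$G(z)=\mathcal W\,G_{\phi'}\,\mathcal W^\dagger$$

maps $\Phi$ to it. This unitary acts on $(A_1BC_1)^{+4D}$ and one flag.

*(iv) Restore the variables.* The gate $z_{F'}^{\,Q}\,G(z_F/z_{F'})\,z_{F'}^{-Q}$ is covariant. By covariance and locality of $\Phi$, it cuts the wall for all values of the variables. Apply such a gate to every wall between adjacent rectangles, and call the result $\Phi'$. These gates have far-apart supports, so all the cuts hold at once.

**Step 3: erase the remaining pieces.** The remaining wall sites form one cross $Y$ at each corner of the partition. We show that each cross is pure in $\Phi'$.

Name the two sides of its four cuts so that the regions $A$ lie in $Y$. Let $\mathsf A$ and $\mathsf C$ be the unions of the four regions $A$ and $C$. Write $Y=\mathsf AY_0$, and write the union of the other crosses as $\mathsf CZ_0$.

By distance, $I(Y_0:\mathsf CZ_0)=I(Y:Z_0)=0$. The four regions $AC$ are mutually uncorrelated and each has a product marginal, so $I(\mathsf A:\mathsf C)=0$. Purity and the chain rule give

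$$2S(Y)=I(Y_0:\mathsf CZ_0)+I(\mathsf A:\mathsf C)+I(\mathsf A:Z_0|\mathsf C)=I(\mathsf A:Z_0|Y_0)\le I(Y:Z_0)=0 .$$

*Erasure.* Let $Y$ be a cross, or a wall if $d=1$. Its marginal $P$ is a polynomial rank-one projector in at most four variables. By unique factorization, $P=\phi\,u^\dagger$ with polynomial vectors satisfying $u^\dagger\phi=1$. Hermiticity gives $u=\kappa\phi$. Both vectors have coprime entries, so $\kappa$ is a unit. It is positive and hence constant. We may therefore take $P=\phi\phi^\dagger$.

Covariance of $P$ gives $\phi(\lambda z)=\kappa'(\lambda,z)\lambda^Q\phi(z)$, where $\kappa'$ is a polynomial of modulus one. Since $\kappa'(1,z)=1$, it equals $\lambda^j$ for some $j$. Multiply $\phi$ by $z_F^{-j}$ for an adjacent rectangle $F$. Now $G_\phi^\dagger$ is covariant and maps $\phi$ to $|0\rangle$.

Altogether, three stages of covariant polynomial gates of bounded diameter map $\psi$ to a multiple of $|0\rangle$. The multiplier is a polynomial of modulus one, hence a monomial times a phase.

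**Step 4: replace variables by ancillas.** Give each rectangle an integer counter $n_F$, initially zero. Substitute for $z_F$ the shift $|n_F\rangle\mapsto|n_F-1\rangle$. The gates remain unitary. Covariance says that the coefficient of $\prod_Fz_F^{\mu_F}$ raises $Q$ by $\sum_F\mu_F$. Each gate therefore conserves $Q+\sum_Fn_F$. The final state is a basis state, because the multiplier is a monomial.

Every choice above depends on a bounded patch of $U$ and of the partition. Since $\mathcal G$ is finite, there are finitely many such patches, and we make the choice once for each. Each counter meets boundedly many gates. So one constant $K$, independent of $L$, bounds all degrees and all counter values that occur.

Encode a counter value $n\in[-2K,2K]$ as $1^{2K+n}0^{2K-n}$, and encode each flag as $01$ or $10$. On counter values in $[-K,K]$, each gate becomes a weight-preserving isometry on boundedly many qubits. Extend it to a unitary in each weight sector and apply Lemma 2.1. Each gate overlaps boundedly many others, so the depth is bounded. The reversed circuit prepares $\psi$ cleanly. ∎

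# D DETAILED PROOF FOR GENERAL DIMENSION

A *logical* qubit is encoded as $01$ or $10$. By Lemma 2.1, the following local operations have constant HW preserving depth:

- a two-qubit gate on logical qubits;
- a CNOT from a physical qubit to a logical one;
- a swap of two physical qubits controlled by a logical one.

Write $\operatorname{sort}(u)$ for the string $u$ with its ones moved to the front.

**Lemma D.1** *Consider a box of side $O(s)$ with $O(1)$ qubits per site. Let an arbitrary depth-$t$ circuit $G$ act there on a register and on work qubits starting in $|0\rangle$. Suppose that for each $u$ in some set of strings, $G|u\rangle|0\rangle$ has weight $|u|$ on the register. Then a HW preserving circuit of depth $O(t+s)$ implements $G$ on the span of these strings. It uses logical work qubits and $O(1)$ further ancillas per site, which are restored.*

*Proof.* It suffices to implement $|u\rangle|0\rangle_{\rm log}\mapsto|\operatorname{sort}(u)\rangle|u\rangle_{\rm log}$ in depth $O(s)$. We then run $G$ on the logical copy and invert this map. This works because $\operatorname{sort}(u)$ depends only on $|u|$.

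On a path of length $O(s)$, first copy $u$ to logical qubits. For $j=1,2,\dots$, move the logical bit $u_j$ to the front by neighbor swaps. At each step, also swap the two physical qubits if $u_j=1$. This sorts the physical string, and the moves pipeline to depth $O(s)$.

For a box, pad with zeros to a power of two. Columnsort (Leighton, 1985) sorts $N$ items in four rounds of sorting disjoint groups of size $O(N^{2/3})$, separated by fixed permutations. Applied recursively, it sorts $O(s^d)$ items in $O(1)$ rounds with groups of size $O(s)$. Lay the groups along a path through the box. Any fixed permutation of the box takes $O(s)$ layers of swaps (Alon et al., 1994).

Each round leaves a logical record that is a function of $u$. To erase the records, keep a separate logical copy of $u$, run the same procedure on it, XOR the two sets of records, and reverse the second run. ∎

The sorter also lets an unconstrained circuit XOR $\operatorname{sort}(u)$ into a register in depth $O(s)$, with its workspace restored.

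*Proof of Theorem 3.3.* For (a), fix a string $u$ with the weight of $\psi$. Apply Lemma D.1 to the circuit that flips $u$ to zero and then runs $U$. The logical circuit may use the periodic edges.

**Local resets.** For a box $S$ of side $O(D)$, let $\mathcal T_S$ be the channel that applies $U^\dagger$, resets $S$ to $|0\rangle$, and applies $U$. Gates outside the light cone cancel, so it acts on $S^{+D}$. Let $\mathcal T_S^\theta$ be its conjugate by $e^{i\theta Q}$, and let $\psi_\theta=e^{i\theta Q}\psi$. This channel has three properties:

1. It fixes $\psi_\theta$.
2. Its output marginal on a region $A$ depends only on its input marginal on $A^{+2D}$.
3. If $A^{+D}\subseteq S$, its output agrees with $\psi_\theta$ on $A$, for every input.

We implement the uniform average of $\mathcal T_S^\theta$ over $\theta$. Dilate $\mathcal T_S$ to an isometry $K$ by swapping $S$ with fresh work qubits. Write $K=\sum_qK_q$, where $K_q$ raises the data weight by $q$. If $S^{+D}$ has $N$ data qubits, put

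$$\widehat K=\sum_qK_q\otimes|1^{N-q}0^{N+q}\rangle .$$

Discarding the work qubits and the last register, the counter, gives exactly the averaged channel.

An unconstrained circuit of depth $O(D)$ implements $\widehat K$ as follows. Write $u$ and $u'$ for the data strings before and after $K$, and $\overline{u'}$ for the bitwise complement.

1. Start the counter in $1^N0^N$ and flip it to zero.
2. Record $\operatorname{sort}(u)$, then apply $K$.
3. Write $\operatorname{sort}(\operatorname{sort}(u),\overline{u'})$ into the counter. Its weight is $N+|u|-|u'|$.
4. Erase the record, which equals positions $N+1,\dots,2N$ of $\operatorname{sort}(\text{counter},u')$.

The data and counter together begin and end with weight $N+|u|$. Lemma D.1 therefore gives a HW preserving implementation of depth $O(D)$.

**Covering the lattice.** Put $p=2^d$, $r=(2p+1)D$ and $\ell=10r$. If $L<2\ell$, one averaged reset of the whole lattice suffices. Otherwise, divide each axis into an even number of intervals with lengths in $[\ell,2\ell]$. Color the resulting cells $Y$ by the parities of their indices.

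Run $p$ rounds, one per color. In each round, apply the averaged reset with $S=Y^{+(r+D)}$ to every cell of that color, using fresh ancillas. Supports within a round are more than $2r$ apart. The total depth is $O(D)$, with $O(1)$ ancillas per site.

In case (b), each $\psi_\theta$ equals $\psi$ up to a phase. Consider a site $v$. After the round for its cell, the state agrees with $\psi$ on $\{v\}^{+r}$ by property 3. By properties 1 and 2, each later round shrinks this radius by at most $2D$. At the end it is at least $D$. Every projector $U|0\rangle\langle0|_vU^\dagger$ then has expectation one, so the data state is $\psi$.

In case (c), each $\psi_\theta$ is within trace distance $2\sqrt\eta$ of $\psi$. Each reset therefore moves $\psi$ by at most $4\sqrt\eta$. A ball of radius $r$ meets at most one reset per round. The same argument, with contractivity of the trace distance, bounds the final error on $\{v\}^{+D}$ by $4p\sqrt\eta$. ∎
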